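\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{a4wide,amssymb,amsmath,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\def\eps{\varepsilon}
\def\N{\mathbb{N}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\A{\mathcal{A}}
\def\U{\mathcal{U}}
\def\W{\mathcal{W}}
\DeclareMathOperator{\var}{var}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}

\begin{document}

\title{R\'enyi entropy and pattern matching for iterated run-length encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the longest common substring of two independent random sequences which have been run-length encoded $k$ times in a row, where $k$ may grow with the observed length $n$. For a non-constant stationary $\psi$-mixing source on a finite alphabet, the R\'enyi entropy of the $k$-th pushforward measure exists and is asymptotic to $\theta\lambda^{-k}$, where $\theta>0$ and $\lambda$ is Conway's constant. If the mixing rate is polynomial, the length of the longest common substring is almost surely equivalent to $2\log(n\lambda^{-k})$ divided by this entropy as $n\lambda^{-k}\to\infty$, uniformly in $k$. The same holds under exponential $\alpha$-mixing, provided the entropies exist and are positive. For Markov chains with positive transition probabilities, we obtain a Gumbel limit law when both $k$ and $n\lambda^{-k}$ tend to infinity.
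\end{abstract}

\maketitle

\section{Introduction}

Run-length encoding (RLE) replaces each run of a sequence by two characters, the repeated symbol and the number of repetitions. Its output is again a string of characters, so it can be given back to the encoder. Writing $F$ for this operation, we have for instance
\[0001100000\ \overset{F}{\longmapsto}\ 03\,12\,05\ \overset{F}{\longmapsto}\ 01\,31\,11\,21\,01\,51\ \overset{F}{\longmapsto}\ 01\,11\,31\,13\,21\,11\,01\,11\,51\,11.\]
No information is lost, but the strings soon start to grow. Up to a mirror symmetry, $F$ is the look-and-say map of Conway \cite{conway}, who showed that each further pass asymptotically multiplies the length by an algebraic number $\lambda=1.303577\ldots$ of degree $71$.

We are interested in the effect of these passes on the length $M_n(\x,\y)$ of the longest substring common to the first $n$ symbols of two independent random sequences. For a source $\mu$ with R\'enyi entropy $H_2(\mu)>0$, the law $M_n\sim 2\log n/H_2(\mu)$ was proved in \cite{AW} for independent symbols and Markov chains, and in \cite{BaLiRo} for exponentially $\alpha$-mixing and polynomially $\psi$-mixing sources. Finer almost sure bounds were obtained recently in \cite{shaa}. Sequences transformed by a fixed encoder were considered in \cite{CoLaRo}, where $H_2(\mu)$ is replaced by the entropy of the pushforward measure. The run-length encoder falls outside the hypotheses of that paper, and one pass of it was treated by Rousseau \cite{rousseau}.

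What happens after $k$ passes? As far as we know, this question has not been considered. The theorem of \cite{rousseau} cannot be iterated, since the encoded process is in general not stationary and has an infinite alphabet. Moreover, a match between encoded strings need not come from a match between the originals. The periodic sequences $(122)^\infty$ and $(112)^\infty$ have no common substring of length $3$, whereas their images $(1122)^\infty$ and $(1221)^\infty$ are shifts of each other.

Let $\mu_k$ be the law of the sequence after $k$ passes. For non-constant stationary $\psi$-mixing sources, we prove in Theorem~\ref{thent} that $H_2(\mu_k)$ exists and is asymptotic to $\theta\lambda^{-k}$, for some $\theta>0$. When the mixing rate is polynomial, Theorems~\ref{thup} and~\ref{thlow} give, almost surely and uniformly in $k$,
\[M_n(F^k\x,F^k\y)\sim\frac{2}{H_2(\mu_k)}\log\frac{n}{\lambda^k}\qquad\text{as }\frac{n}{\lambda^k}\to\infty.\]
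They also cover exponentially $\alpha$-mixing sources for which the entropies exist and are positive. Thus the usual formula $2\log n/H_2$ is correct as long as $k=o(\log n)$, and has to be multiplied by $1-\delta$ when $\lambda^k=n^\delta$ with $0<\delta<1$. When $n\lambda^{-k}$ stays bounded, the longest match is of order $n$ for every pair of sequences (Remark~\ref{remrange}).

Iteration also changes the fluctuations. For fixed $k$ they live on a lattice and cannot have a continuous limit law. In Theorem~\ref{thgumbel} we show that, for Markov chains with positive transition probabilities, they converge to a Gumbel law as soon as $k$ and $n\lambda^{-k}$ tend to infinity. The lattice effect disappears because $\lambda$ is irrational.

The proofs rest on Conway's cosmological theorem \cite{conway,EZ,LS}. We use it to show that a long substring can be decoded without knowing its position, through all but a bounded number of passes. This is an analogue of the recognizability of substitutions \cite{mosse}; the parity argument behind it appears in \cite{conway,EZ}. The problem then resembles matching with scores \cite{AMW}. Gumbel laws for a fixed non-lattice score on a finite alphabet are proved in \cite{DKZ,hansen} (see also \cite{caby} for matches at equal positions of mixing sequences). We follow \cite{DKZ,hansen} in using the Chen--Stein method, but here the scores vary with $k$, are carried by infinitely many blocks and come with boundary terms.

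The results are stated in Section~\ref{secres}. In Section~\ref{secex} we give explicit equations for $H_2(\mu_k)$ and $\theta$ for some Bernoulli processes and Markov chains.

\section{Longest common substring for iterated RLE sequences}\label{secres}

Let $\A$ be a finite alphabet, whose symbols may or may not belong to $\N=\{1,2,\dots\}$. Throughout, $X=(X_i)_{i\ge0}$ is a stationary ergodic process on $\A$ with law $\mu$, and $Y$ is an independent copy. We write $\mu(u)$ for the probability that $X$ starts with the word $u$. We always assume that the process is non-constant, that is, $\mu(a)<1$ for all $a\in\A$. Almost surely it then has no infinite run. Words are finite, and \emph{sequence} always means a one-sided infinite sequence with no infinite run. We denote by $a^r$ the word made of $r$ copies of $a$.

\begin{definition}
For a word or a sequence over $\A\cup\N$, written as a concatenation of maximal runs, we set
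\[F(a_1^{r_1}a_2^{r_2}a_3^{r_3}\cdots)=a_1r_1\,a_2r_2\,a_3r_3\cdots,\]
each $r_i$ counting as one symbol. For $k\geq1$ we put $\mu_k=(F^k)_*\mu$ and
\[M^k_n(\x,\y)=M_n(F^k\x,F^k\y),\]
where $M_n(\x,\y)$ is the largest length of a word occurring in both $x_0\cdots x_{n-1}$ and $y_0\cdots y_{n-1}$.
\end{definition}

\begin{definition}
The lower and upper R\'enyi entropies $\underline H_2(P)$ and $\overline H_2(P)$ of a measure $P$ are the lower and upper limits of $-\frac1n\log\sum_{|\omega|=n}P(\omega)^2$. If they agree, we write $H_2(P)$.
\end{definition}

The encoder $f$ of \cite{rousseau} treats each pair $(a_i,r_i)$ as a single symbol. Hence $\underline H_2(f_*\mu)=2\underline H_2(\mu_1)$, and likewise for $\overline H_2$.

The mixing coefficients of $X$ are
\[\alpha(g)=\sup|\mu(A\cap B)-\mu(A)\mu(B)|,\qquad \psi(g)=\sup\Big|\frac{\mu(A\cap B)}{\mu(A)\mu(B)}-1\Big|,\]
the suprema being over all $n$ and all events $A\in\sigma(X_i,\,i\le n)$ and $B\in\sigma(X_i,\,i\ge n+g)$ of positive measure. The process is $\alpha$-mixing, or $\psi$-mixing, if the corresponding coefficient tends to $0$.

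Our first result describes how the entropy decreases along the iteration.

\begin{theorem}\label{thent}
There are absolute constants $C>0$ and $\rho\in(0,1)$, and numbers $0\le\underline\theta\le\overline\theta<\infty$ depending on $\mu$, such that for all $k\ge1$
\[e^{-C\rho^k}\underline\theta\le\lambda^k\underline H_2(\mu_k)\le e^{C\rho^k}\underline\theta\qquad\text{and}\qquad e^{-C\rho^k}\overline\theta\le\lambda^k\overline H_2(\mu_k)\le e^{C\rho^k}\overline\theta.\]
If the process is $\psi$-mixing, then $H_2(\mu_k)$ exists for every $k\geq 1$ and $\theta:=\underline\theta=\overline\theta$ is positive.
\end{theorem}

In particular, the existence and positivity of $H_2(f_*\mu)$, which are assumptions in \cite{rousseau}, are automatic for $\psi$-mixing sources.

The upper bound on $M_n^k$ needs no mixing.

\begin{theorem}\label{thup}
Assume $\underline H_2(\mu_1)>0$. For almost every $\x,\y$ and every $\eps>0$, there is $T_0$ such that
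\[M_n^k(\x,\y)\le\frac{2+\eps}{\underline H_2(\mu_k)}\log\frac n{\lambda^k}\qquad\text{for all }k\ge1\text{ and all }n\ge T_0\lambda^k.\]
\end{theorem}

\begin{theorem}\label{thlow}
Assume $\underline H_2(\mu_1)>0$, and that either $\alpha(g)$ decays exponentially or $\psi(g)=O(g^{-a})$ for some $a>0$. For almost every $\x,\y$ and every $\eps>0$, there is $T_0$ such that
\[M_n^k(\x,\y)\ge\frac{2-\eps}{\overline H_2(\mu_k)}\log\frac n{\lambda^k}\qquad\text{for all }k\ge1\text{ and all }n\ge T_0\lambda^k.\]
If moreover $\underline\theta=\overline\theta=\theta$, as is the case under $\psi$-mixing, then almost surely
\[\frac{M_n^k(\x,\y)}{\lambda^k\log(n\lambda^{-k})}\longrightarrow\frac2\theta\qquad\text{as }k\to\infty\text{ and }n\lambda^{-k}\to\infty.\]
\end{theorem}

Neither theorem requires hypothesis (A) of \cite{rousseau} on the probability of long runs. For Markov chains we can identify the fluctuations.

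\begin{theorem}\label{thgumbel}
Let $X$ be a stationary Markov chain of finite order, all of whose transition probabilities are positive. There is a constant $K\in(0,\infty)$ such that, for every $s\in\mathbb R$,
\[\P\Big(H_2(\mu_k)\,M_n^k(X,Y)-2\log\frac n{\lambda^k}\le s\Big)\longrightarrow\exp(-Ke^{-s})\]
as $k\to\infty$ and $n\lambda^{-k}\to\infty$, at arbitrary relative speeds.
\end{theorem}

\begin{remark}[Range of the parameters]\label{remrange}
The condition $k\to\infty$ is necessary in Theorem~\ref{thgumbel}, because the variable takes its values in a translate of $H_2(\mu_k)\mathbb Z$. As for the condition $n\lambda^{-k}\to\infty$, we will see that there is an absolute constant $c>0$ such that
\begin{equation}\label{eqdet}
M_n^k(\x,\y)\ge c\min(n,\lambda^k)-1\qquad\text{for all sequences }\x,\y\text{ and all }k,n.
\end{equation}
\end{remark}

All these statements are proved in Section~\ref{secproof}.

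\section{Examples}\label{secex}

We denote by $z\wedge z'$ the longest common prefix of $z$ and $z'$. Since
\begin{equation}\label{eqprefix}
\sum_{|\omega|=n}\mu_k(\omega)^2=\P\big(|F^kX\wedge F^kY|\ge n\big),
\end{equation}
$\underline H_2(\mu_k)$ is the supremum of those $h$ for which $\E\,e^{h|F^kX\wedge F^kY|}$ is finite.

A symbol which is not in $\N$ is never produced as a run length. If we cut $F(X)$ before each such symbol, the pieces are therefore encoded separately at all later passes. In the examples below, the encoded pieces have bounded length for fixed $k$. So $|F^kX\wedge F^kY|$ is, up to a bounded error, the total encoded length of the initial pieces on which $F(X)$ and $F(Y)$ agree. All four theorems apply to these examples.

\subsection{Bernoulli process}
Let $\A=\{0,1\}$ and $\mu(0)=p\in(0,1)$. Apart from a possible initial pair, $F(X)$ consists of independent pieces $0r1s$, which have probability $p^r(1-p)^s$. Summing a geometric series, we find that $H_2(\mu_k)$ is the solution $h$ of
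\[\sum_{r,s\ge1}p^{2r}(1-p)^{2s}\,e^{h|F^{k-1}(0r1s)|}=1.\]
The lengths depend only on $\min(r,4)$ and $\min(s,4)$. Replacing these sixteen lengths by the limits of $\lambda^{-k}|F^{k-1}(0r1s)|$ gives the equation for $\theta$. For $p=1/2$ and $k=2$ the equation reduces to $e^{4h}+3e^{2h}=12$, so that almost surely
\[\lim_{n\to\infty}\frac{M_n^2(\x,\y)}{\log n}=\frac{4}{\log\frac{\sqrt{57}-3}{2}}.\]

\subsection{Markov chain with two states}
Let $\A=\{a,b\}$ with $a,b\notin\N$, and let $p_{aa}=p$ and $p_{bb}=q$ lie in $(0,1)$. Put $L_k(r)=|F^{k-1}(ar)|$, which depends only on $\min(r,4)$:
\[\begin{array}{c|ccccc}
k&1&2&3&4&5\\\hline
L_k(1)&2&4&4&6&10\\
L_k(2)&2&4&8&8&12\\
L_k(3)&2&4&8&8&10\\
L_k(4)&2&4&8&8&12
\end{array}\]
Let $\varphi_k(p,h)=\sum_{r\ge1}p^{2r-2}e^{hL_k(r)}$. The pieces $arbs$ are independent, and $H_2(\mu_k)$ is the solution of
\[(1-p)^2(1-q)^2\varphi_k(p,h)\varphi_k(q,h)=1.\]
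For $k=1$ this agrees with \cite{rousseau}. For a fair coin we get $M_n^2\sim8\log n/\log3$, which differs from the previous example. Thus, from the second pass on, the names of the symbols matter.

\subsection{Markov chain with more than two states}
Let $\A\cap\N=\emptyset$ and let $(p_{ab})$ be a positive transition matrix. Define the finite matrix $Q_k(h)$ with zero diagonal and entries $p_{ab}^2\,\varphi_k(p_{aa},h)$ for $a\neq b$. Given any common first $m$ runs of $X$ and $Y$, the next runs differ with probability bounded away from $0$. Hence $\E\,e^{h|F^kX\wedge F^kY|}$ is finite exactly when $\sum_mQ_k(h)^m$ converges. So $H_2(\mu_k)$ is the unique $h$ for which $Q_k(h)$ has spectral radius $1$. The constant $\theta$ is obtained in the same way, with $L_k(r)$ replaced by $\lim_k\lambda^{-k}L_k(r)$.

\section{Proof of the main results}\label{secproof}

The letters $c$ and $C$ denote positive constants which may change from line to line. They are absolute in Subsection~\ref{secdet}. Afterwards they may depend on $\mu$, but not on $k$ unless $k$ has been fixed.

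\subsection{Descendants and ancestors}\label{secdet}

A factorization $w=u_1\cdots u_s$ into nonempty words is a \emph{splitting} if $F^j(w)=F^j(u_1)\cdots F^j(u_s)$ for all $j\geq0$. Equivalently, no run ever crosses the boundary between two factors. We use the following results of Conway.

\begin{theorem}[\cite{conway,EZ,LS}]\label{thconway}
There is a family of words, called elements, with the properties below. It consists of $92$ common elements over $\{1,2,3\}$, among them $22$ and $3111$, and of two words for each symbol $d\notin\{1,2,3\}$, which are the same for all $d$ up to renaming $d$.
\begin{enumerate}[(i)]
\item There is $k_0\geq 1$ such that $F^k(w)$ splits into elements, for all nonempty words $w$ and all $k\ge k_0$.
\item If $E\neq22$ is an element and $j$ is large enough, every common element is a factor of a splitting of $F^j(E)$.
\item There is $\rho\in(1/\lambda,1)$ such that $\lambda^{-j}|F^j(E)|=c_E+O(\rho^j)$ with $c_E>0$, for every element $E\neq22$. The number $\lambda$ is irrational.
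\end{enumerate}
\end{theorem}

These are the cosmological, chemical and arithmetical theorems. The last one is stated in the form given by the Perron--Frobenius theorem for the matrix of the action of $F$ on the elements. Conway writes the length of a run before its symbol, so our words are the mirror images of his. A symbol outside $\N$ behaves like a sufficiently large integer.

We call the two symbols of $F(z)$ which encode a run of $z$ the \emph{children} of the first symbol of this run. The other symbols of the run have no children. Iterating, each interval of positions of $z$ has an interval of \emph{descendants} in $F^k(z)$. By Theorem~\ref{thconway},
\begin{equation}\label{eqdesc}
\text{each symbol of $z$ has at most $C\lambda^k$ descendants in $F^k(z)$.}
\end{equation}
Indeed, it has at most $2^{k_0}$ descendants in $F^{k_0}(z)$, and each of them lies in an element of a splitting. Here and below, statements about a finite part of a sequence follow by considering a long enough prefix.

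Let $r(w)$ be the number of runs of a word $w$, and put $\ell_k(w)=\lambda^{-k}|F^k(w)|$. Let $G(w)$ be the image under $F$ of the word obtained by deleting the first and last runs of $w$.

\begin{lemma}\label{lemlength}
\begin{enumerate}[(a)]
\item The limit $\ell_\infty(w)=\lim_k\ell_k(w)$ exists. For $w\ne22$ and $1\le k\le\infty$,
\[c\,r(w)\le\ell_k(w)\le C\,r(w)\qquad\text{and}\qquad e^{-C\rho^k}\ell_\infty(w)\le\ell_k(w)\le e^{C\rho^k}\ell_\infty(w).\]
\item The descendants in $F^k(z)$ of any occurrence of $w$ in $z$ consist of an occurrence of $G^k(w)$ and at most $C\lambda^k$ other symbols. Moreover $\lambda^{-k}|G^k(w)|=\ell_k(w)+O(1)$.
\item For all words $u,v$ and $0\le k\le\infty$, we have $|\ell_k(uv)-\ell_k(u)-\ell_k(v)|\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $w\neq 22$ be nonempty. Symbols at consecutive even positions of $F(w)$ are distinct, so the runs of $F(w)$ have length at most $3$. Hence $\frac23|F^j(w)|\le|F^{j+1}(w)|\le2|F^j(w)|$ for $j\ge1$. As $|F(w)|=2r(w)$, the lengths $|F^j(w)|$ for $1\le j\le k_0$ are comparable to $r(w)$, and so is the number of elements into which $F^{k_0}(w)$ splits.

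Since $F$ is injective and fixes $22$, we have $F^{k_0}(w)\ne22$. Two consecutive factors of a splitting cannot both be $22$. So at least a third of these elements differ from $22$. Summing Theorem~\ref{thconway}(iii) over them, we see that $\ell_k(w)$ is comparable to $r(w)$ and equals $\ell_\infty(w)+O(\rho^kr(w))$.

(b) The interior runs of an occurrence of $w$ are runs of $z$. So its children consist of an occurrence of $G(w)$ and at most four other symbols. By induction and \eqref{eqdesc}, the number of other symbols after $k$ passes is at most $\sum_{j=1}^k4C\lambda^{k-j}=O(\lambda^k)$. The last assertion is the case $z=w$.

(c) Apply (b) to $u$ and to $v$ in $z=uv$.
\end{proof}

We write $z\vee z'$ for the longest common suffix of two words.

\begin{lemma}\label{lemprefix}
For distinct words or sequences $z,z'$, the quantity $\lambda^{-k}|F^kz\wedge F^kz'|$ equals $\ell_k(z\wedge z')+O(1)$, and converges as $k\to\infty$. For distinct words, the same holds with $\vee$ in place of $\wedge$.
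\end{lemma}

\begin{proof}
Let $v_j=F^jz\wedge F^jz'$. Then $v_{j+1}$ is $F(v_j)$, with the last symbol removed if the last run of $v_j$ continues in $F^jz$ or in $F^jz'$. For common suffixes, $v_{j+1}$ is $F(v_j)$ with at most two symbols removed or one symbol added at the beginning. In both cases Lemma~\ref{lemlength}(c) gives $|F^{k-j-1}(v_{j+1})|=|F^{k-j}(v_j)|+O(\lambda^{k-j})$. Summing, we obtain
\[\lambda^{-k}|v_k|=\lambda^{-j}\ell_{k-j}(v_j)+O(\lambda^{-j})\qquad(0\le j\le k).\]
Taking $j=0$ gives the estimate. Letting $k\to\infty$ and then $j\to\infty$ gives the convergence.
\end{proof}

We now go in the opposite direction. Given an interval $J$ of $F(z)$, consider the runs of $z$ whose two encoding symbols both lie in $J$, and discard the last of these runs. The others form an interval of $z$, possibly empty, which we call the \emph{parent} of $J$. It has the following properties.
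\begin{itemize}
\item Its children lie in $J$ and miss at most four symbols of $J$.
\item The word it carries is determined by the word carried by $J$ and by the parity of the first position of $J$.
\item The parent of an initial part of $J$ is an initial part of the parent of $J$.
\item If $J$ lies among the children of a prefix of $z$, its parent lies in this prefix, because the discarded run starts there.
\end{itemize}
Iterating, an interval of $F^k(z)$ has an \emph{ancestor} in $F^j(z)$ for each $0\le j\le k$.

\begin{lemma}\label{lemanc}
Let $J$ be an interval of $F^k(z)$.
\begin{enumerate}[(a)]
\item The descendants of its ancestor in $z$ lie in $J$ and miss at most $C\lambda^k$ symbols of $J$. In particular, this ancestor carries a word $v$ with $\ell_k(v)\ge\lambda^{-k}|J|-C$.
\item There is an absolute constant $k_1$ such that, if $k\ge k_1$ and $|J|\ge C\lambda^k$, the word carried by the ancestor of $J$ in $F^{k_1}(z)$ depends only on $k$ and on the word carried by $J$.
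\end{enumerate}
\end{lemma}

\begin{proof}
At most four symbols are lost in each generation, so (a) follows from \eqref{eqdesc} and Lemma~\ref{lemlength}(b).

For (b), choose $j_1$ such that $3111$ is a factor of a splitting of $F^{j_1}(E)$ for every element $E\ne22$, and let $k_1=k_0+j_1$. For $j\ge k_1$ and any nonempty word $w$, the word $F^{j-j_1}(w)$ splits into elements, no two consecutive ones being $22$. Hence there is an absolute constant $L$ such that
\begin{equation}\label{eqsync}
\text{for $j\ge k_1$, each interval of length $L$ of $F^j(w)$ contains a splitting factor $3111$.}
\end{equation}
An occurrence of $111$ in an image of $F$ starts at an odd position, since symbols at consecutive even positions are distinct. So, for an interval of length at least $L$ in $F^j(z)$ with $j\geq k_1$, the word it carries determines the parity of its position, and hence the word carried by its parent.

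Finally, the ancestor $J_j$ of $J$ in $F^j(z)$ satisfies $|J|\le C\lambda^{k-j}(|J_j|+1)$, by (a) and \eqref{eqdesc}. If $\lambda^{-k}|J|$ is large enough, all the $J_j$ have length at least $L$, and we can decode step by step down to $j=k_1$.
\end{proof}

We can now justify \eqref{eqdet}. By \eqref{eqsync} and \eqref{eqdesc}, for $0\le j\le k-k_1$ the word $F^j(3111)$ occurs among the first $CL\lambda^j$ symbols of $F^k\x$, whatever $\x$ is. Its length is at least $c\lambda^j$, and we take the largest such $j$ with $CL\lambda^j\le n$. If there is none, then $\min(n,\lambda^k)$ is bounded and \eqref{eqdet} is trivial for small $c$.

\subsection{The entropy and the almost sure laws}

For $1\le k\le\infty$ and $t>0$, let $\W_k(t)$ be the set of words $u$ over $\A$ such that $\ell_k(u)\ge t$ and no proper prefix of $u$ has this property. Every sequence over $\A$ has exactly one prefix in $\W_k(t)$. By Lemma~\ref{lemlength}, the words of $\W_k(t)$ satisfy $\ell_k(u)\le t+C$ and $r(u)\le C(t+1)$. We put
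\[Z_k(t)=\sum_{u\in\W_k(t)}\mu(u)^2=\P\big(X\text{ and }Y\text{ have a common prefix $u$ with }\ell_k(u)\ge t\big),\]
and denote by $\underline\theta_k$ and $\overline\theta_k$ the lower and upper limits of $-t^{-1}\log Z_k(t)$ as $t\to\infty$.

\begin{proof}[Proof of Theorem~\ref{thent}]
By Lemmas~\ref{lemlength}(c) and~\ref{lemprefix}, for large $t$,
\[Z_k(t+C)\le\P\big(|F^kX\wedge F^kY|\ge\lambda^kt\big)\le Z_k(t-C).\]
With \eqref{eqprefix} this gives $\underline\theta_k=\lambda^k\underline H_2(\mu_k)$ and $\overline\theta_k=\lambda^k\overline H_2(\mu_k)$. By Lemma~\ref{lemlength}(a), for large $t$,
\[Z_\infty(te^{C\rho^k})\le Z_k(t)\le Z_\infty(te^{-C\rho^k}).\]
This proves the inequalities of the theorem, with $\underline\theta=\underline\theta_\infty$ and $\overline\theta=\overline\theta_\infty$.

By the ergodic theorem, almost surely
\begin{equation}\label{eqruns}
r(X_0\cdots X_{N-1})/N\longrightarrow\P(X_0\ne X_1)>0.
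\end{equation}
So, for large $N$, the words $u$ of length $N$ with $\ell_\infty(u)\ge cN$ have total measure at least $1/2$. The Cauchy--Schwarz inequality gives $Z_\infty(cN)\ge\frac14|\A|^{-N}$, and thus $\overline\theta<\infty$.

Assume now that $X$ is $\psi$-mixing. We use subadditivity, as is done for $H_2(\mu)$ in \cite{HV}. Fix $g$ with $\psi(g)\le1$. By Lemma~\ref{lemlength} there is $C_g$ such that a word $w$ with $\ell_k(w)\ge s+t+C_g$ starts with $uvu'$, where $u\in\W_k(s)$, $|v|=g$ and $u'\in\W_k(t)$. Dropping the constraint on $v$, we get
\[Z_k(s+t+C_g)\le\sum_{u,u'}\big(2\mu(u)\mu(u')\big)^2=4Z_k(s)Z_k(t).\]
So $\zeta(t)=\log(4Z_k(t-C_g))$ is monotone and subadditive on $(C_g,\infty)$, and $\zeta(t)/t$ converges to its infimum. Hence $\underline\theta_k=\overline\theta_k$. The law of a non-constant mixing process has no atoms, so $Z_k(t)\to\P(X=Y)=0$, and the infimum is negative.
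\end{proof}

To use the stationarity of $\mu$, we measure positions in the original sequences. Consider the descendants in $F^k\x$ and $F^k\y$ of the first $N$ symbols of $\x$ and $\y$. Let $V_N^k$ be $\lambda^{-k}$ times the length of their longest common substring.

By Lemma~\ref{lemlength} and \eqref{eqruns}, almost surely for all large $N$ and all $k\geq 1$, the number of these descendants lies between $cN\lambda^k$ and $CN\lambda^k$. Thus, almost surely,
\begin{equation}\label{eqMV}
V^k_{\lfloor cT\rfloor}\le\lambda^{-k}M_n^k\le V^k_{\lceil CT\rceil}\qquad\text{whenever $T=n\lambda^{-k}$ is large enough.}
\end{equation}
The uniformity in $k$ will come from the following deterministic comparison.

\begin{lemma}\label{lemcomp}
If $k,k'\ge k_2>k_1$, then $V_N^{k'}\ge e^{-C\rho^{k_2}}V_N^k-C$ for all $\x$, $\y$ and $N$.
\end{lemma}

\begin{proof}
We may assume that $V_N^k$ exceeds a large constant. By Lemma~\ref{lemanc}, the two occurrences realizing $V_N^k$ have ancestors in $F^{k_1}\x$ and $F^{k_1}\y$ which carry the same word $v$, and $\lambda^{-k_1}\ell_{k-k_1}(v)\ge V_N^k-C$. These ancestors lie among the descendants of the first $N$ symbols. By Lemma~\ref{lemlength}(b), the common substring $G^{k'-k_1}(v)$ gives $V_N^{k'}\ge\lambda^{-k_1}\ell_{k'-k_1}(v)-C$. We conclude with Lemma~\ref{lemlength}(a).
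\end{proof}

The first $k_1$ passes cannot be decoded uniquely. The next lemma shows that this costs only a constant factor.

\begin{lemma}\label{lemfirst}
Let $\U$ be a set of words over $\A$ which is closed under taking prefixes, and let $k,N\ge1$ and $t>0$. Consider the event that some word of length at least $\lambda^k(t+C)$ occurs in both $F^kX$ and $F^kY$, among the descendants of the first $N$ symbols, and that the ancestors of these two occurrences in $X$ and $Y$ carry words of $\U$. Its probability is at most
\[CN^2\sum_{u\in\W_k(t)\cap\U}\mu(u)^2.\]
\end{lemma}

\begin{proof}
Let $j=\min(k,k_1)$. Let $\mathcal V$ be the set of words $v$ such that $\lambda^{-j}\ell_{k-j}(v)\ge t+C_1$ and no proper prefix of $v$ has this property. By Lemmas~\ref{lemanc}(a) and~\ref{lemlength}(b) and by \eqref{eqdesc}, we can choose the absolute constant $C_1$ so that the following holds. The ancestor in $X$ of any occurrence of $v\in\mathcal V$ in $F^jX$ has at least one descendant in $F^jX$, and carries a word with $\ell_k\ge t$. This word starts with a unique $u\in\W_k(t)$.

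For $v\in\mathcal V$ and $u\in\W_k(t)\cap\U$, let $q(v,u)$ be the expected number of occurrences of $v$ in $F^jX$, among the descendants of the first $N$ symbols, whose ancestor starts with $u$. For a given $v$, at most $2^j$ words $u$ have $q(v,u)>0$, one for each choice of parities.

Conversely, suppose that the ancestor starts at a given position $i<N$. By Lemma~\ref{lemanc}(a), there are at most $C\lambda^j+1$ possible starting positions for the occurrence of $v$, and at most one word of $\mathcal V$ starts at each of them. By stationarity, $\sum_vq(v,u)\le CN\mu(u)$.

On the event of the lemma, with $C$ large enough, the two ancestors in generation $j$ carry the same word, and it starts with some $v\in\mathcal V$. This follows from Lemma~\ref{lemanc}. By independence and the Cauchy--Schwarz inequality, the probability is at most
\[\sum_v\Big(\sum_uq(v,u)\Big)^2\le2^j\sum_u\sum_vq(v,u)^2\le2^j\sum_u\Big(\sum_vq(v,u)\Big)^2\le CN^2\sum_u\mu(u)^2.\qedhere\]
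\end{proof}

\begin{proof}[Proof of Theorem~\ref{thup}]
By Theorem~\ref{thent}, the numbers $\underline\theta_k$ are bounded away from $0$ and $\infty$. Fix $k$ and let $t=(2+\eps)\log N/\underline\theta_k$. Lemma~\ref{lemfirst}, with $\U$ the set of all words, gives for large $N$
\[\P(V_N^k\ge t+C)\le CN^2Z_k(t)\le N^{-\eps/2}.\]
We apply the Borel--Cantelli lemma along the powers of $2$ and use that $V_N^k$ is non-decreasing in $N$. It follows that, almost surely, $\limsup_N\underline\theta_kV_N^k/\log N\le2$ for each $k$.

For $k\ge k_2>k_1$, Lemma~\ref{lemcomp} and Theorem~\ref{thent} give $\underline\theta_kV_N^k\le e^{C\rho^{k_2}}\underline\theta_{k_2}V_N^{k_2}+C$. Therefore
\[\limsup_{N\to\infty}\ \sup_{k\ge1}\frac{\underline\theta_kV_N^k}{\log N}\le2e^{C\rho^{k_2}}.\]
We let $k_2\to\infty$ and conclude with \eqref{eqMV}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thlow}]
We use the second moment method, as in \cite{BaLiRo,rousseau}, but on separated windows. Let $p=\max_a\mu(a)<1$. Looking at $l=\lfloor\sqrt n\rfloor$ coordinates spaced by $l$, we see that $\mu(a^n)$ is at most $p^l+l\alpha(l)$, and also at most $(p(1+\psi(l)))^l$. Under either assumption,
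\begin{equation}\label{eqlongrun}
\mu(a^n)\le Ce^{-c\sqrt n}.
\end{equation}

Fix $k$ and $\eps\in(0,1)$. Let $t=(2-\eps)\log N/\overline\theta_k$, $g=\lfloor N^{\eps/8}\rfloor$ and $m=\lfloor N/(2g)\rfloor$. Let $\W'$ be the set of words of $\W_k(t)$ of length at most $g$, and $Z'=\sum_{u\in\W'}\mu(u)^2$. A word of $\W_k(t)\setminus\W'$ contains a run of length at least $g/(Ct)$, so its measure is at most $N^{-3}$ for large $N$, by \eqref{eqlongrun}. Hence, for large $N$,
\[Z'\ge Z_k(t)-N^{-3}\ge N^{-2+\eps/2}.\]

Let $S$ be the number of pairs $0\le i,j<m$ such that the same word of $\W'$ starts at position $2gi$ in $X$ and at position $2gj$ in $Y$. Then $\E S=m^2Z'\ge cN^{\eps/4}$. If $S\ge1$, then $V_N^k\ge t-C$ by Lemma~\ref{lemlength}(b).

Set $(\psi,\alpha)=(0,\alpha(g))$ or $(\psi(g),0)$, according to the assumption. The probability that two given distinct windows of $X$ start with $u,u'\in\W'$ is at most $(1+\psi)\mu(u)\mu(u')+\alpha$, and these probabilities have sum at most $1$ over $u,u'$. So the probability that both $(i,j)$ and $(i',j')$ are counted in $S$ is at most
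\begin{align*}
&(1+\psi)^2Z'^2+(2+\psi)\alpha&&\text{if $i\ne i'$ and $j\ne j'$,}\\
&(1+\psi)\sum_{u\in\W'}\mu(u)^3+\alpha\le(1+\psi)Z'^{3/2}+\alpha&&\text{if exactly one of $i=i'$, $j=j'$ holds.}
\end{align*}
By Chebyshev's inequality, for large $N$,
\[\P(S=0)\le\frac{\var S}{(\E S)^2}\le C\big(\psi+N^4\alpha+(\E S)^{-1/2}\big)\le N^{-c}.\]
As before, it follows that almost surely $\liminf_N\overline\theta_kV_N^k/\log N\ge2$ for each $k$.

For $k\ge k_2>k_1$, Lemma~\ref{lemcomp} and Theorem~\ref{thent} give $\overline\theta_kV_N^k\ge e^{-C\rho^{k_2}}\overline\theta_{k_2}V_N^{k_2}-C$. So the lower bound is uniform in $k$, and we conclude with \eqref{eqMV}. The last assertion follows by combining this with Theorems~\ref{thent} and~\ref{thup}.
\end{proof}

\subsection{The limit law}

From now on $X$ is as in Theorem~\ref{thgumbel}. It is $\psi$-mixing, so $\theta_k=\lambda^kH_2(\mu_k)$ converges to $\theta_\infty=\theta>0$. For all words $u,v$ over $\A$ we have
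\begin{equation}\label{eqqb}
c\,\mu(u)\mu(v)\le\mu(uv)\le C\mu(u)\mu(v).
\end{equation}

We first construct regeneration points which remain visible after any number of passes. Fix $a\in\A$ and an integer $R\ge4$ larger than the order of the chain and than every integer in $\A$. An occurrence of $RaR$ in $F(X)$ records a run of length $R$ followed by the run $a^R$. We cut $F(X)$ before the last symbol of each occurrence of $RaR$, and we cut $X$ after the corresponding run $a^R$:
\[F(X)=B_0B_1B_2\cdots,\qquad X=\hat B_0\hat B_1\hat B_2\cdots,\qquad B_iR=R\,F(\hat B_i)\quad(i\ge1).\]
The possible values $B$ of $B_1$ are called \emph{blocks}. The corresponding words $\hat B$ are those which do not start with $a$ and in which a run of length $R$ followed by the run $a^R$ appears exactly once, at the end. By the Markov property, the $B_i$ are independent, and $B_1,B_2,\dots$ have the common law $p(B)=\mu(a^R\hat B)/\mu(a^R)$. We write $B_j'$ for the corresponding pieces of $F(Y)$.

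If $v$ is a nonempty word with no symbol $R$ and no run longer than $3$, then $F(Rv)=Rv'$, where $v'=1F(v)$ has the same properties. So cutting $F(X)$ before every $R$ gives a splitting, and at all later passes the symbols $R$ mark exactly these cuts. In particular
\[F^kX=\beta_0\beta_1\beta_2\cdots,\qquad\beta_i=F^{k-1}(B_i),\]
and each $\beta_i$ ends with $\gamma=F^{k-1}(Ra)$. Since $F$ is injective,
\begin{equation}\label{eqvisible}
\text{$\gamma R$ occurs in $F^kX$ exactly at the junctions between consecutive words $\beta_i$.}
\end{equation}

For blocks $B\ne B'$ and $k\geq2$, with $\beta=F^{k-1}(B)$ and $\beta'=F^{k-1}(B')$, we put
\[m_k(B)=\lambda^{-k}|\beta|,\qquad e_k^+(B,B')=\lambda^{-k}|\beta R\wedge\beta'R|,\qquad e_k^-(B,B')=\lambda^{-k}|\gamma\beta\vee\gamma\beta'|,\]
and we define $m_k(B_0)$ in the same way. By \eqref{eqvisible}, neither of $\beta R,\beta'R$ is a prefix of the other, and neither of $\gamma\beta,\gamma\beta'$ is a suffix of the other. We may thus apply Lemma~\ref{lemprefix} to $BR,B'R$ and to $RaB,RaB'$. Together with Lemma~\ref{lemlength} and the relation $BR=RF(\hat B)$, it shows that $m_k$ and $e_k^\pm$ have limits $m_\infty$ and $e_\infty^\pm$, and that for $2\le k\le\infty$
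\begin{gather}
m_k\ge c,\qquad e^{-C\rho^k}m_\infty\le m_k\le e^{C\rho^k}m_\infty,\label{eqm}\\
m_k(B)=\ell_k(\hat B)+O(1),\quad e_k^+=\ell_k(\hat B\wedge\hat B')+O(1),\quad e_k^-=\ell_k(\hat B\vee\hat B')+O(1).\label{eqe}
\end{gather}

Let $\U$ be the set of words over $\A$ with no substring $b'b^Ra^Ra'$ such that $b'\ne b$, $b\ne a$ and $a'\ne a$. It is closed under taking substrings and contains all the $\hat B_i$. The probability of avoiding a given word decays exponentially with the length. Hence $\sum_{u\in\U}\mu(u)$ and $\bar m=\E\,m_\infty(B_1)$ are finite. For $h\ge0$ we define
\[\Phi_k(h)=\sum_Bp(B)^2e^{hm_k(B)},\qquad\Xi_k(h)=\sum_{u\in\U}\mu(u)^2e^{h\ell_k(u)},\]
\[\Psi^\pm_k(h)=\sum_{B\ne B'}p(B)p(B')e^{he_k^\pm(B,B')}.\]

For $i,j\ge0$, let $l\geq0$ be the largest integer such that $(B_{i+1},\dots,B_{i+l})=(B'_{j+1},\dots,B'_{j+l})$, and put
\[S^+_{ij}=m_k(B_{i+1})+\dots+m_k(B_{i+l})+e_k^+(B_{i+l+1},B'_{j+l+1}).\]
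For $i,j\ge1$, put $S_{ij}=e_k^-(B_i,B'_j)+S_{ij}^+$ if $B_i\ne B'_j$, and $S_{ij}=0$ otherwise. In the first case, $\lambda^kS_{ij}$ is exactly the length of the maximal match obtained by aligning the ends of $\beta_i$ and $\beta'_j$. For $t>0$, let $A_{ij}$ be the event that $t<S_{ij}\le2t$ and that the two boundary terms $e_k^\pm$ of $S_{ij}$ have sum at most $\sqrt t$.

We need two lemmas, whose proofs are postponed until after that of the theorem.

\begin{lemma}\label{lemblocks}
\begin{enumerate}[(a)]
\item There is $h_1>\theta$ such that, for all large $k\le\infty$, we have $\Phi_k(\theta_k)=1$, and $\Phi_k(h_1)$, $\Xi_k(h_1)$ and $\Psi_k^\pm(h_1)$ are at most $C$.
\item The numbers $m_\infty(B)$ generate a dense subgroup of $\mathbb R$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lemtail}
There is $\kappa\in(0,\infty)$ such that $e^{\theta_kt}\P(S_{11}>t)$ and $e^{\theta_kt}\P(A_{11})$ both tend to $\kappa$ as $k,t\to\infty$. Moreover, $\P(S^+_{ij}>t)\le Ce^{-\theta_kt}$ for large $k$.
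\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thgumbel}]
Let $T=n\lambda^{-k}$, $t=(2\log T+s)/\theta_k$ and $K=\kappa/\bar m^2$. We have to show that $\P(M_n^k\le\lambda^kt)\to\exp(-Ke^{-s})$. Fix $\eta>0$ and let $N=\lfloor\eta T/\bar m\rfloor$, so that $e^{\theta_kt}$ is of order $N^2$. Let $W$ be the number of events $A_{ij}$, $1\le i,j\le N$, which occur. By Lemma~\ref{lemtail}, $\E W\to\eta^2Ke^{-s}$.

\emph{Poisson approximation.} By \eqref{eqm}, $A_{ij}$ depends only on $B_i,\dots,B_{i+D}$ and $B'_j,\dots,B'_{j+D}$, where $D=\lceil Ct\rceil$. Call $(i,j)$ and $(i',j')$ neighbours if $|i-i'|\le D$ or $|j-j'|\le D$. Each $A_{ij}$ is independent of the family of events indexed by its non-neighbours. In this situation, \cite[Theorem~1]{AGG} states that
\[|\P(W=0)-e^{-\E W}|\le b_1+b_2,\]
where $b_1$ is the sum of $\P(A_{ij})\P(A_{i'j'})$ over all pairs of neighbours, and $b_2$ is the sum of $\P(A_{ij}\cap A_{i'j'})$ over all pairs of distinct neighbours. We have $b_1\le CDN^3e^{-2\theta_kt}\to0$.

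To bound $b_2$, observe that by Lemma~\ref{lemblocks}(a) we have $p(B)^2e^{\theta m_\infty(B)}<1$ for every $B$, and $p(B)^2e^{h_1m_\infty(B)}\le1$ for all but finitely many $B$. With \eqref{eqm}, this gives $\delta\in(0,1/2)$ such that, for large $k$,
\begin{equation}\label{eqgap}
p(B)\le e^{-(1/2+\delta)\theta_km_k(B)}\qquad\text{for every block }B.
\end{equation}

Let $(i,j)\neq(i',j')$, and fix possible values $l,l'\le D$ of the numbers of matched blocks on $A_{ij}\cap A_{i'j'}$. Draw an edge between an index of $X$ and an index of $Y$ for each of the $l+l'$ required equalities of blocks. If $i-j=i'-j'$, these edges are disjoint, because each of the two matches is preceded by a mismatch. Otherwise they are distinct, each vertex has degree at most $2$, and there is no cycle, because two consecutive edges shift the index by a fixed nonzero amount. So the components are paths. If $|i-i'|>D$ or $|j-j'|>D$, these paths have at most two edges.

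On $A_{ij}\cap A_{i'j'}$, the blocks are constant along each path, and the sum of $m_k$ over all edges is at least $2(t-\sqrt t)$. By Markov's inequality, for any $h\ge0$, this has probability at most
\[e^{-2h(t-\sqrt t)}\prod_{\text{paths}}\ \sum_Bp(B)^{q+1}e^{qhm_k(B)},\]
where $q\ge1$ is the number of edges of the path. By \eqref{eqgap}, each factor is at most $\Phi_k(\theta_k)=1$ when $h=(\frac12+\delta)\theta_k$. For $q\le2$, this remains true when $h=(\frac34+\frac\delta2)\theta_k$. Therefore
\[b_2\le CD^4N^2e^{-(1+2\delta)\theta_k(t-\sqrt t)}+CD^3N^3e^{-(3/2+\delta)\theta_k(t-\sqrt t)}\longrightarrow0,\]
and we obtain
\begin{equation}\label{eqW}
\P(W=0)\longrightarrow\exp(-\eta^2Ke^{-s}).
\end{equation}

\emph{Comparison with $M_n^k$.} Suppose first that $\eta<1$. By the law of large numbers and \eqref{eqm}, with probability tending to $1$ the words $\beta_0\cdots\beta_{N+D}$ and $\beta'_0\cdots\beta'_{N+D}$ are shorter than $n$. In that case, $W\ge1$ implies $M_n^k>\lambda^kt$.

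Suppose now that $\eta>1$. With probability tending to $1$, the first $n$ symbols of $F^kX$ lie in $\beta_0\cdots\beta_N$ and descend from the first $\lceil CT\rceil$ symbols of $X$, and $m_k(B_0)\le\sqrt t$. The same is true for $Y$. Assume this, and consider a match of length greater than $\lambda^kt$ within the first $n$ symbols.

If the match does not contain $\gamma R$, then its ancestors in $X$ and $Y$ carry words of $\U$. Indeed, the descendants of $b'b^Ra^Ra'$ contain $\gamma R$. By Lemmas~\ref{lemfirst} and~\ref{lemblocks}(a), such a match exists with probability at most $CT^2e^{-h_1(t-C)}\Xi_k(h_1)$, which tends to $0$.

If the match contains $\gamma R$, then by \eqref{eqvisible} it aligns the end of some $\beta_i$ with the end of some $\beta'_j$, where $0\le i,j\le N$. Decrease $i$ and $j$ simultaneously until $\min(i,j)=0$ or $B_i\ne B'_j$. If $\min(i,j)=0$, then $S^+_{ij}>t-\sqrt t$. By Lemma~\ref{lemtail}, this happens for some such pair with probability at most $CNe^{-\theta_k(t-\sqrt t)}\to0$. Otherwise $S_{ij}>t$, and then $W\ge1$ outside an event of probability at most $N^2(\P(S_{11}>t)-\P(A_{11}))\to0$.

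So $\P(M_n^k\le\lambda^kt)$ is at most $\P(W=0)+o(1)$ if $\eta<1$, and at least $\P(W=0)-o(1)$ if $\eta>1$. We conclude by \eqref{eqW}, letting $\eta\to1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemblocks}]
Fix $b\in\A\setminus\{a\}$. Any nonempty $u\in\U$ can be \emph{padded} into a word $\hat B$ as follows. Lengthen its first and last runs by $R$ symbols, put $b$ in front if it starts with $a$, append $a$ if it ends with $b$, and finally append $b^Ra^R$. This adds boundedly many symbols, so each $\hat B$ comes from boundedly many $u$.

(a) By this construction, \eqref{eqqb} and \eqref{eqe}, the series $\Phi_\infty(h)$ and $\Xi_\infty(h)$ converge for the same values of $h$, and these include $h=0$. Let $\xi_n(h)$ be the part of $\Xi_\infty(h)$ coming from words of length $n$. By \eqref{eqqb} and Lemma~\ref{lemlength}(c), we have $\xi_{n+n'}\le Ce^{Ch}\xi_n\xi_{n'}$. So $\Xi_\infty(h)$ is finite if and only if $Ce^{Ch}\xi_n(h)<1$ for some $n\geq1$, which is an open condition on $h$.

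The domain of convergence is therefore an interval $[0,h^*)$ with $0<h^*\le\infty$. By monotone convergence, $\Phi_\infty(h)\to\infty$ as $h\uparrow h^*$. Since $\Phi_\infty(0)<1$, the equation $\Phi_\infty(h)=1$ has a unique root $\vartheta\in(0,h^*)$. Fix $h_1\in(\vartheta,h^*)$. By \eqref{eqm} and Lemma~\ref{lemlength}(a), for large $k$ the quantities $\Phi_k(h_1)$ and $\Xi_k(h_1)$ are bounded, and $\Phi_k(h)=1$ has a unique root $\vartheta_k$, which tends to $\vartheta$.

The probability that $\hat B_1$ starts with a given word $u$ is zero if $u\notin\U$, and at most $C\mu(u)\sum_{v\in\U}\mu(v)\le C\mu(u)$ otherwise. The same holds for the probability that it ends with $u$. By \eqref{eqe}, it follows that $\Psi_k^\pm(h_1)\le C\,\Xi_k(h_1)$.

It remains to identify $\vartheta_k$. Let $\Lambda=\lambda^{-k}|F^kX\wedge F^kY|$ and $0\le h\le h_1$. Then
\[\E\,e^{h\Lambda}=\E\big[e^{h\Lambda};B_0\ne B'_0\big]+\E\big[e^{hm_k(B_0)};B_0=B'_0\big]\,\Psi_k^+(h)\sum_{l\ge0}\Phi_k(h)^l.\]
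We have $\hat B_0\in\U$, and $X\wedge Y\in\U$ when $B_0\ne B_0'$. By Lemmas~\ref{lemlength} and~\ref{lemprefix}, both expectations on the right are thus at most $C\,\Xi_k(h_1)$. The factor in front of the series is positive. So $\E\,e^{h\Lambda}$ is finite exactly when $h<\vartheta_k$. By \eqref{eqprefix} this means that $\vartheta_k=\theta_k$, and hence $\vartheta=\theta$.

(b) By Lemma~\ref{lemlength}, there is $r_0$ such that $G^k(v)$ is nonempty for all $k$ whenever $r(v)\ge r_0$. For such a word $v$, induction on $k$ gives
\[F^k(uvw)=u_k\,G^k(v)\,w_k,\]
where $u_k$ does not depend on $w$ and $w_k$ does not depend on $u$. Thus $|F^k(uvw)|$ is the sum of a function of $u$ and a function of $w$.

Take $v=z^l$, where $z$ is a word with at least two runs and $l\ge r_0$. Writing $z^{l+1}$ as $zv$ and as $vz$, we see that
\[\Delta(z)=\ell_\infty(uz^{l+1}w)-\ell_\infty(uz^lw)\]
depends neither on $w$ nor on $u$, and hence not on $l$. So $\Delta(z)=\lim_l\ell_\infty(z^l)/l$. This number is positive and invariant under cyclic permutations of $z$.

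Suppose that $z$ is a word over $\A$ with distinct first and last symbols and no run of length $R$. Then $F(z^l)=F(z)^l$, so $\Delta(F(z))=\lambda\Delta(z)$. Padding $z^{l+2}$ gives a block $uF(z)^lw$, with $u$ and $w$ independent of $l$. As $m_\infty=\lambda^{-1}\ell_\infty$ on blocks, $\Delta(z)$ is a difference of two values of $m_\infty$. It is therefore enough to find two such words $z,z'$ for which $\Delta(z')/\Delta(z)$ is irrational.

If $\A$ contains some $i\in\N$, let $d$ be another symbol of $\A$, and take $z=i^id^i$ and $z'=iiid$. Then $F(z)=iidi$ is a cyclic permutation of $z'$, so the ratio is $\lambda$.

If $\A\cap\N=\emptyset$, take $z=ab$ and $z'=a^{R+1}b^{R+1}$. For a symbol $d\notin\{1,2,3\}$, the word $F^j(d)$ is $d$ followed by a word over $\{1,2,3\}$ which does not depend on $d$. Hence $z^l$ and $F(z')^l$ split into their individual symbols. So $\Delta(z)=2\ell_\infty(a)$ and $\lambda\Delta(z')=4\ell_\infty(a)$, and the ratio is $2/\lambda$.
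\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemtail}]
For large $k\le\infty$, let $\pi_k(B)=p(B)^2e^{\theta_km_k(B)}$. This is a probability distribution on the blocks. Let $\nu_k$ be its image under $m_k$, and $U_k=\sum_{l\ge0}\nu_k^{*l}$. By \eqref{eqm}, an interval of length $y$ has $U_k$-measure at most $C(1+y)$. By Lemma~\ref{lemblocks}(a) and \eqref{eqm}, the terms $\pi_k(B)(1+m_k(B))$ are dominated by a summable function of $B$. In particular, $\nu_\infty$ has a finite mean $\tau>0$.

We claim that $U_k(t+\cdot)$ converges vaguely to $1/\tau$ times Lebesgue measure as $k,t\to\infty$. This is a renewal theorem for triangular arrays (see \cite{GS}), and we give the short proof, following Feller \cite[Chapter~XI]{feller}.

Let $\xi$ be a vague limit point. The equation $U_k=\delta_0+\nu_k*U_k$ and dominated convergence give $\xi=\nu_\infty*\xi$. If $\phi$ is continuous with compact support, $\phi*\xi$ is thus a bounded, uniformly continuous function invariant under convolution with $\nu_\infty$. By the Choquet--Deny theorem (see \cite[Chapter~XI]{feller}), every point of the support of $\nu_\infty$ is a period of such a function. By Lemma~\ref{lemblocks}(b), it is constant. So $\xi$ is a multiple of Lebesgue measure. Passing to the limit in the identity
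\[\sum_B\pi_k(B)\,U_k\big((t-m_k(B),t]\big)=1\qquad(t\ge0)\]
shows that the multiple is $1/\tau$, which proves the claim.

Let $\Gamma_k(t)=\int_{(t,\infty)}e^{-\theta_ky}\,U_k(dy)$. By what precedes, $e^{\theta_kt}\Gamma_k(t)$ is bounded for real $t$ and large $k$, and tends to $1/(\theta\tau)$ as $k,t\to\infty$. Summing over the matched blocks, we have
\[\P(S_{11}>t)=\sum_{B\ne B'}\ \sum_{\tilde B\ne\tilde B'}p(B)p(B')p(\tilde B)p(\tilde B')\,\Gamma_k\big(t-e_k^-(B,B')-e_k^+(\tilde B,\tilde B')\big).\]
After multiplication by $e^{\theta_kt}$, the factor $\Gamma_k$ in each term converges to $e^{\theta(e_\infty^-+e_\infty^+)}/(\theta\tau)$. It is bounded by $Ce^{\theta_k(e_k^-+e_k^+)}$, which is uniformly integrable because $\Psi_k^\pm(h_1)\le C$. Hence
\[e^{\theta_kt}\P(S_{11}>t)\longrightarrow\kappa=\frac{\Psi^-_\infty(\theta)\Psi^+_\infty(\theta)}{\theta\tau}\in(0,\infty).\]
The same bounds show that $\P(S_{11}>2t)\le Ce^{-2\theta_kt}$, and that the terms with $e_k^-+e_k^+>\sqrt t$ contribute at most $Ce^{-\theta_kt-(h_1-\theta_k)\sqrt t}$. This gives the limit for $A_{11}$. Finally, the same formula without the left boundary term gives $\P(S^+_{ij}>t)\le C\Psi_k^+(\theta_k)e^{-\theta_kt}\le Ce^{-\theta_kt}$.
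\end{proof}

\end{document}
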